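# CONSTRAINT QUALIFICATIONS WITHOUT CONVEXITY: SHARP BOUNDS ON THE GROWTH OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Arrow and Uzawa [2] (see also [1]) stated a Constraint Qualification in terms of paths lying in the constraint set. It guarantees the existence of Lagrange multipliers, and by their Theorem 2 it is also necessary for this purpose when the constraint set is convex. The question taken up here is how far that theorem survives the loss of convexity.

Some hypothesis is needed (see Evans [6]). Gould and Tolle [7] showed that the necessary and sufficient condition in general is that of Guignard [9], in which paths are replaced by sequences. The problem is therefore to decide when a direction reached by a sequence can also be reached by a path.

This is known in three situations besides the convex one. If the constraints obey a linear error bound, the multipliers are bounded, the constraint set is regular in Clarke's sense, and paths come from invariance theory [5]. If the constraints are analytic, or lie in a quasianalytic Denjoy–Carleman class [15], paths come from curve selection. Finally, one may impose nondegeneracy conditions on higher derivatives, as in [10].

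In the present paper the multipliers may be unbounded, and neither analyticity nor a rank condition is assumed. Suppose that at feasible points at distance $r>0$ from a given point there are multipliers of size $O(\Lambda(r))$, where $\Lambda$ is nonincreasing. It will be shown that this hypothesis can replace convexity, for all constraints of a given smoothness, **if and only if** $\Lambda$ satisfies the corresponding condition below as $r\to0$.

| | Class of the constraints | Condition on $\Lambda$ |
|---|---|---|
| (a) | $C^k$, $k\ge1$ | $\Lambda(r)=O(r^{1-k})$ |
| (b) | $C^{k,\alpha}$, $k\ge 1$, $0<\alpha\le1$ | $\Lambda(r)=o(r^{1-k-\alpha})$ |
| (c) | $C^\infty$ | $\Lambda(r)=O(r^{-N})$ for some $N$ |
| (d) | Gevrey of order $s>1$ | $\log\Lambda(r)=o(r^{-1/(s-1)})$ |

Sufficiency is Theorem 1, and the examples proving necessity form Theorem 2. Section 5 treats error bounds as a second substitute for convexity. For $C^{1,1}$ constraints, any error bound better than the square root of the violation implies the Constraint Qualification. A $C^\infty$ example shows that the square root itself is insufficient, even when multipliers exist at every point.

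The closest earlier result is Kuo's criterion for the sufficiency of jets [11], in which the exponent $k-1$ also appears. Kuo treats equations whose gradients are quantitatively independent throughout a horn-shaped neighborhood of the zero set. The hypothesis used here admits inequalities and dependent gradients, and concerns feasible points only. The proof borrows Whitney's device of differentiating along arcs [16] and the use of discrete valuations as arcs, familiar from [12].

## 2. Definitions and a Preliminary Lemma

Let $g=(g^1,\dots,g^m)$ be differentiable on $\mathbb R^n$, let $C=\{x:g(x)\ge0\}$, and fix $\bar x\in C$. The terminology is that of [2]. A vector $\xi$ is *attainable* if some continuous $\psi:[0,\bar\theta]\to C$, $\bar\theta>0$, has $\psi(0)=\bar x$ and right-hand derivative $\psi'(0)=\xi$. We write $A$ for the set of such vectors, $K_1$ for the closed convex cone they generate, and

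$$K_2=\{\xi:\ g^j_x(\bar x)\xi\ge0\ \text{ whenever } g^j(\bar x)=0\}.$$

The Constraint Qualification at $\bar x$ is

$$K_2\subset K_1.\tag{CQ}$$

The *tangent cone* $T$ consists of the limits of $\lambda_\nu(x_\nu-\bar x)$, with $\lambda_\nu\ge0$, $x_\nu\in C$ and $x_\nu\to\bar x$. Clearly $A\subset T\subset K_2$.

The function $g$ is *Lagrange regular at* $x\in C$ if every differentiable $f$ that attains its maximum over $C$ at $x$ has a multiplier $y$:

$$f_x(x)+y\,g_x(x)=0,\qquad y\ge0,\qquad y_jg^j(x)=0\ \text{ for all }j.\tag{1}$$

For a nonincreasing function $\Lambda:(0,1]\to[1,\infty)$, our hypothesis is the following.

**(M)** There is a constant $c$ such that $g$ is Lagrange regular at every $x\in C\setminus\{\bar x\}$ near $\bar x$, and the multiplier in (1) can be chosen with $|y|\le c\,\Lambda(|x-\bar x|)\,|f_x(x)|$.

Unbounded $\Lambda$ arise in ordinary problems. The complementarity constraints $x_1\ge0$, $x_2\ge0$, $-x_1x_2\ge0$ require $\Lambda(r)$ of order $1/r$ at the origin.

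A vector $\zeta$ is a *proximal normal* to a closed set $D$ at $p\in D$ if $\zeta\cdot(q-p)\le c|q-p|^2$ for some $c$ and all $q\in D$. Four known results will be used.

**(I)** If $a\cdot\xi\le0$ for all $\xi\in T$, then $a=f_x(\bar x)$ for some differentiable $f$ maximized over $C$ at $\bar x$ ([7]; [14], Theorem 6.11).

**(II)** Let $D$ be closed, and let $\Gamma$ be a bounded set-valued map with closed graph and nonempty convex values. Suppose that for each $p\in D$ and each proximal normal $\zeta$ at $p$, some $v\in\Gamma(p)$ has $\zeta\cdot v\le0$. Then from each point of $D$ there starts a Lipschitz trajectory that stays in $D$ for all positive time and satisfies $\dot p\in\Gamma(p)$ almost everywhere ([5], Chapter 4, Section 2).

**(III)** Let $B$ be a Noetherian local domain that is not a field, and $L$ a finitely generated extension of its fraction field. Then $B$ is dominated by a discrete valuation ring with fraction field $L$ ([8], 7.1.7). If this ring contains $\mathbb R$, its completion is isomorphic as an $\mathbb R$-algebra to $\kappa[[t]]$, for some field $\kappa\supset\mathbb R$ ([13], Section 28).

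**(IV)** A function is *Gevrey of order* $s>1$ if locally its derivatives of order $p$ are bounded by $c^{p+1}p!^s$. The Taylor series of such germs are exactly the series whose coefficients of degree $p$ are bounded by $c^{p+1}p!^{s-1}$ for some $c$ [3]. These series form a Noetherian ring [4].

Let $\mathcal R$ be the ring of germs at $0$ either of analytic functions or of Gevrey functions of order $s$, and let $\hat{\mathcal R}$ be the ring of their Taylor series. In both cases $\mathcal R$ is closed under differentiation, $\hat{\mathcal R}$ is a Noetherian domain, and the series without constant term form the ideal generated by $x_1,\dots,x_n$.

A germ is *flat* if its Taylor series is zero. A flat analytic germ vanishes. For a flat Gevrey germ $\varphi$, Taylor's formula of optimal order gives

$$\varphi(x)=O\big(\exp(-c|x|^{-1/(s-1)})\big)\quad\text{for some }c>0.\tag{2}$$

For formal Laurent series, $O(t)$ will denote an element of $t\kappa[[t]]$, or a vector of such elements. A germ is evaluated at a formal arc $x(t)=O(t)$ by substitution into its Taylor series.

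**Lemma 1.** *Let $Q_1,\dots,Q_l$ be polynomials in a finite set of variables $z$, with coefficients in $\mathcal R$. Suppose that real sequences $x_\nu\to0$ and $z_\nu$ satisfy $Q_i(x_\nu,z_\nu)\to0$ for every $i$, and*

$$\varphi(x_\nu)(1+|z_\nu|)^p\to0\quad\text{for every flat }\varphi\in\mathcal R\text{ and every }p.\tag{3}$$

*Then there are a field $\kappa\supset\mathbb R$, a formal arc $x(t)=O(t)$, and Laurent series $z(t)$ over $\kappa$ such that $Q_i(x(t),z(t))=O(t)$ for every $i$.*

Proof: Let $\hat Q_i$ be the image of $Q_i$ in $\hat{\mathcal R}[z]$. In the Noetherian domain $B=\hat{\mathcal R}[\hat Q_1,\dots,\hat Q_l]$, let $J$ be the ideal generated by the coordinates $x_i$ and the $\hat Q_i$.

If $J=B$, there are $U_i,W_i\in\mathcal R[Q_1,\dots,Q_l]$ for which

$$1-\sum x_iU_i-\sum Q_iW_i$$

is a polynomial in $z$ with flat coefficients. Along the sequence this expression tends to $0$ by (3). It also tends to $1$, since the $U_i$ and $W_i$ stay bounded. Hence $J$ is proper.

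Localize $B$ at a maximal ideal containing $J$, and apply (III) with $L$ the fraction field of $\hat{\mathcal R}[z]$. We obtain an $\mathbb R$-algebra homomorphism $\hat{\mathcal R}[z]\to\kappa((t))$ carrying $B$ into $\kappa[[t]]$ and $J$ into $t\kappa[[t]]$. Let $x(t)$ and $z(t)$ be the images of $x$ and $z$.

Any series in $\hat{\mathcal R}$ differs from its truncation at degree $N$ by an element of $J^{N+1}$. Its image therefore agrees, modulo every power of $t$, with the result of substituting $x(t)$. Since $\hat Q_i\in J$, the conclusion follows. Q.E.D.

## 3. Tangent Directions and Attainable Directions

**Theorem 1.** *Suppose that near $\bar x$ the function $g$ belongs to one of the classes (a)–(d), and that (M) holds with a function $\Lambda$ satisfying the corresponding condition. Then every tangent direction at $\bar x$ is attained by a Lipschitz path. Consequently, $g$ is Lagrange regular at $\bar x$ if and only if (CQ) holds there.*

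The proof is preceded by a change of variables and two lemmas, all under the hypotheses of the theorem. Take $\bar x=0$. After a rotation and a normalization, it is enough to treat a tangent direction equal to $(1,0,\dots,0)$. Write $x=(x_1,x')$ and put

$$\Phi(\tau,u)=e^{-\tau}(1,u),\qquad D=\Phi^{-1}(C)\subset\mathbb R\times\mathbb R^{n-1}.$$

The set $D$ is closed, and it contains a sequence with $\tau\to\infty$ and $u\to0$. We seek a path in $D$ with the same behavior.

Call $(\tau,u,a,b)$ a *normal element* if $(\tau,u)\in D$, $|u|\le1$, and $(a,b)$ is a proximal normal of length one to $D$ at $p=(\tau,u)$. Let $x=\Phi(p)$. For suitable $c$, the function $(a,b)\cdot(q-p)-c|q-p|^2$ is nonpositive for $q\in D$ and vanishes at $p$. Compose it with $\Phi^{-1}$ and multiply by a nonnegative smooth cutoff equal to one near $x$. This gives a smooth $f$, maximized over $C$ at $x$, with

$$a=-f_x\,x,\qquad b=x_1f_{x'},\qquad |f_x|\le 3/|x|.$$

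For large $\tau$, condition (M) therefore supplies $y$ such that

$$y_jg^j(x)=0,\qquad y\,g_x\,x=a,\qquad x_1\,y\,g_{x'}=-b,\qquad |y|\le 3c\,\Lambda(|x|)/|x|.\tag{4}$$

Case (c) is contained in case (a) with $k$ large. In cases (a) and (b), let $\mathcal R$ be the analytic germs and $P$ the Taylor polynomial of $g$ of degree $k$. In case (d), let $\mathcal R$ be the Gevrey germs and $P=g$. In each case,

$$\Lambda(|x|)\left(\frac{|g(x)-P(x)|}{|x|}+|g_x(x)-P_x(x)|\right)\to0\quad\text{as }x\to0.$$

It follows from (4) that, uniformly over normal elements as $\tau\to\infty$,

$$y_jP^j(x)\to0,\qquad yP_x\,x-a\to0,\qquad x_1\,yP_{x'}+b\to0.\tag{5}$$

Moreover,

$$\varphi(x)\,(1+|y|+1/x_1)^p\to0\quad\text{for every flat }\varphi\in\mathcal R\text{ and every }p.\tag{6}$$

This is trivial for analytic germs. In case (d) it follows from (2), (4) and the condition on $\Lambda$.

We shall also use an identity for formal arcs. Let $\partial=t\,d/dt$. For a nonzero Laurent series $w$ we have $\partial w/w=\operatorname{ord}w+O(t)$. Thus $\partial$ never lowers the order, and it maps $\kappa[[t]]$ into $t\kappa[[t]]$. If $x(t)=O(t)$, $x_1(t)\neq0$ and $u=x'/x_1$, the chain rule gives

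$$\sum_j y_j\,\partial[P^j(x)]=\frac{\partial x_1}{x_1}\,(yP_x\,x)+(x_1\,yP_{x'})\cdot\partial u.\tag{7}$$

**Lemma 2.** *As $\tau\to\infty$, the component $a$ of a normal element tends uniformly to zero.*

Proof: Otherwise there is a sequence of normal elements with $\tau\to\infty$ and $(u,a,b)\to(u^*,a^*,b^*)$, where $a^*\ne0$. Give a new variable $\sigma$ the values $1/x_1$. By (5), the expressions

$$y_jP^j,\qquad yP_x\,x-a^*,\qquad x_1\,yP_{x'}+b^*,\qquad \sigma x_1-1,\qquad \sigma x'-u^*$$

tend to zero. By (6), Lemma 1 applies with $z=(y,\sigma)$, and makes all of them $O(t)$ on a formal arc.

The last two expressions show that $x_1(t)\neq0$ and $x'/x_1=u^*+O(t)$, so that $\partial u=O(t)$. The left side of (7) is then $O(t)$, while the right side is $(\operatorname{ord}x_1)\,a^*+O(t)$. Since $\operatorname{ord}x_1\ge1$, this is a contradiction. Q.E.D.

Lemma 2 gives no rate, so it does not by itself keep a path from drifting slowly away from $u=0$. The next lemma allows the drift to be corrected.

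**Lemma 3.** *There is $\varepsilon\in(0,1]$ with the following property. For every $\eta>0$ there is $\tau(\eta)$ such that every normal element with $\tau\ge\tau(\eta)$ and $\eta\le|u|\le\varepsilon$ satisfies*

$$|b\cdot u|\le|u|/2.\tag{8}$$

Proof: Suppose not. For each integer $\nu\ge1$ there are then $\eta_\nu>0$ and normal elements with arbitrarily large $\tau$ such that

$$\eta_\nu\le|u|\le1/\nu,\qquad |b\cdot u|>|u|/2.$$

By (5) and Lemma 2, we can select one for which $x_1$, $|yP_x\,x|$ and all the $|y_jP^j(x)|$ are at most $\eta_\nu/\nu$.

Give new variables $\sigma$ and $\lambda$ the values $1/x_1$ and $1/|u|$. Along a subsequence, $b\to b^*$ and $\lambda u\to w^*$, where $|b^*\cdot w^*|\ge1/2$. The expressions

$$\lambda y_jP^j,\qquad \lambda\,yP_x\,x,\qquad x_1\,yP_{x'}+b^*,\qquad \sigma x_1-1,\qquad \sigma x',\qquad \lambda\sigma x'-w^*$$

tend to zero. Since $\lambda\le\sigma$, relation (6) permits the use of Lemma 1 with $z=(y,\sigma,\lambda)$. All these expressions are therefore $O(t)$ on a formal arc.

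On this arc $u=x'/x_1=O(t)$ and $\lambda u=w^*+O(t)$, with $w^*\ne0$. Hence $\lambda$ has order $-d$ for some integer $d\ge1$, and

$$\lambda\,\partial u=\partial(\lambda u)-\frac{\partial\lambda}{\lambda}\,\lambda u=d\,w^*+O(t).$$

Multiply (7) by $\lambda$. The left side and the first term on the right become $O(t)$. The remaining term becomes $-d\,b^*\cdot w^*+O(t)$, contradicting $b^*\cdot w^*\ne0$. Q.E.D.

Proof of Theorem 1: By Lemmas 2 and 3, there are a number $\tau_0$ and a continuous nonincreasing function $\rho:[\tau_0,\infty)\to(0,\varepsilon/2]$, tending to zero, with the following properties. Normal elements based in

$$G=\{(\tau,u):\tau>\tau_0,\ |u|<\varepsilon\}$$

have $|a|\le1/4$, and those based in

$$G'=\{(\tau,u)\in G:|u|>\rho(\tau)\}$$

also satisfy (8). Define

$$\Gamma(\tau,u)=\begin{cases}[-1,1]\times\{v:|v|\le3\}&\text{outside }G,\\ \{1\}\times\{v:|v|\le3\}&\text{on }G\setminus G',\\ \{1\}\times\{v:|v|\le3,\ v\cdot u\le-|u|\}&\text{on }G'.\end{cases}$$

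The values are nonempty and convex. The graph is closed because $G$ and $G'$ are open and each set listed contains the next.

We verify the hypothesis of (II) for a unit proximal normal $(a,b)$. Outside $G$, use the zero vector. On $G\setminus G'$, use $(1,-b)$, since $a-|b|^2<0$. On $G'$, let $w=u/|u|$ and $b^\perp=b-(b\cdot w)w$. Then $|b^\perp|^2\ge11/16$. The vector $(1,-w-2b^\perp)$ belongs to $\Gamma(\tau,u)$, and its product with $(a,b)$ is at most

$$\tfrac14+\tfrac12-\tfrac{11}{8}<0.$$

Since $D\cap G$ is nonempty, (II) yields a trajectory in $D$ starting in $G$. While it is in $G$, $\tau$ increases at unit speed, and $|u|$ decreases at speed at least one whenever $|u|>\rho(\tau)$. Hence it never leaves $G$, and it can be written as a Lipschitz function $u(\tau)$. For each $\tau_1$ in its domain, we have $|u(\tau)|\le\rho(\tau_1)$ when $\tau\ge\tau_1+\varepsilon$. Thus $u(\tau)\to0$, and

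$$\psi(0)=0,\qquad\psi(\theta)=\theta\,\big(1,u(-\log\theta)\big)$$

defines a Lipschitz path in $C$ with $\psi'(0)=(1,0,\dots,0)$. This proves $T=A$.

Now let $g$ be Lagrange regular at $\bar x$. A linear form nonpositive on $K_1$ is nonpositive on $T=A$. By (I) and (1), it is nonpositive on $K_2$. Separation gives $K_2\subset K_1$. The converse is Theorem 1 of [2]. Q.E.D.

Each multiplier need only be controlled according to the smoothness of its own constraint.

**Corollary 1.** *Suppose that near $\bar x$ the function $g^j$ is of class $C^{k_j}$, $k_j\ge1$, for $j$ in a set $S$, and analytic for $j\notin S$. Suppose that $g$ is Lagrange regular at all $x\in C\setminus\{\bar x\}$ near $\bar x$, with multipliers satisfying*

$$y_j\le c\,|x-\bar x|^{1-k_j}|f_x(x)|\quad\text{for }j\in S.$$

*Then the conclusions of Theorem 1 hold.*

Proof: Let $\mathcal R$ be the analytic germs. Let $P^j$ be the Taylor polynomial of degree $k_j$ for $j\in S$, and $P^j=g^j$ otherwise. Then (5) follows term by term, and (6) is trivial. The rest of the proof uses only these two relations. Q.E.D.

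Let $V(x)=\max\{0,-g^1(x),\dots,-g^m(x)\}$ denote the violation of the constraints.

**Corollary 2.** *If $g$ is of class $C^k$ and $\operatorname{dist}(x,C)\le c\,|x-\bar x|^{1-k}V(x)$ for all $x\neq\bar x$ near $\bar x$, the conclusions of Theorem 1 hold.*

Proof: Let $f$ be maximized over $C$ at such a point $x$. Near $x$ we have $\operatorname{dist}(\cdot,C)\le LV$, with $L=2c|x-\bar x|^{1-k}$. Let $H$ be the convex hull of $0$ and the vectors $-g^j_x(x)$ with $g^j(x)=0$, and let $\mu$ be its support function. For any $\xi$, the point $x+\theta\xi$ is within $\theta L\mu(\xi)+o(\theta)$ of $C$. Hence $f_x\xi\le L|f_x|\mu(\xi)$, so that $f_x\in L|f_x|H$. This gives (M) with $\Lambda(r)=r^{1-k}$. Q.E.D.

## 4. Necessity of the Growth Conditions

**Theorem 2.** *Fix one of the classes (a)–(d), and let $\Lambda:(0,1]\to[1,\infty)$ be any nonincreasing function violating the corresponding condition. Then the class contains a single constraint $g$ in one variable that is Lagrange regular at every point of $C$ and satisfies (M) at $\bar x=0$, but has $A=\{0\}$ and $K_2=\mathbb R$.*

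Proof: We shall choose $r_\nu>0$ with $r_{\nu+1}\le r_\nu/4$, and smooth functions $g_\nu$ supported in $[r_\nu/2,r_\nu]$, such that

$$g_\nu<0\ \text{ exactly on }\ I_\nu=(3r_\nu/5,\,4r_\nu/5),\tag{9}$$

$$|g_\nu'|\ge c_0/\Lambda(r_\nu)\ \text{ at both ends of }I_\nu,\tag{10}$$

where $c_0>0$ is fixed. The function $g(x)=\sum g_\nu(|x|)$ is to belong to the given class, with $g(0)=g'(0)=0$.

Suppose this done. The set $C$ is the line with the intervals $\pm I_\nu$ removed, so $A=\{0\}$ and $K_2=\mathbb R$. At every point of $C$ other than the ends of these intervals, including the origin, $C$ accumulates from both sides. A function maximized there has derivative zero, and $y=0$ is a multiplier. At an end $x$ of $\pm I_\nu$, the number $y=-f'(x)/g'(x)$ is nonnegative, and

$$y\le\Lambda(r_\nu)|f'(x)|/c_0\le\Lambda(|x|)|f'(x)|/c_0.$$

Thus $g$ has all the asserted properties.

In cases (a)–(c), fix a smooth $\beta$, supported in $[1/2,1]$ and negative exactly on $(3/5,4/5)$, with simple zeros at $3/5$ and $4/5$. Put

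$$g_\nu(x)=\frac{r_\nu}{\Lambda(r_\nu)}\,\beta(x/r_\nu).$$

Then (9) and (10) hold, and $g_\nu^{(p)}=O\big(r_\nu^{1-p}/\Lambda(r_\nu)\big)$ for each $p$.

In case (a), choose $r_\nu$ with $r_\nu^{k-1}\Lambda(r_\nu)\to\infty$. The derivatives of $g$ of order at most $k$ tend to zero at the origin, so $g\in C^k$.

In case (b), choose $r_\nu$ with $\Lambda(r_\nu)\ge c\,r_\nu^{1-k-\alpha}$ for a fixed $c>0$. The same conclusion holds, and in addition $g^{(k+1)}(x)=O(|x|^{\alpha-1})$ for $x\ne0$. Integration gives $g\in C^{k,\alpha}$.

In case (c), choose $r_\nu$ with $\Lambda(r_\nu)\ge r_\nu^{-\nu}$. All derivatives of $g$ then tend to zero at the origin.

In case (d), rescaling a fixed function would raise the Gevrey order, so we use translations. Let $\gamma=1/(s-1)$, and choose $r_\nu$ with $\log\Lambda(r_\nu)\ge c\,r_\nu^{-\gamma}$ for a fixed $c>0$. Let $\delta=c/(4\cdot10^\gamma)$. The function equal to $\chi(x)=\exp(-\delta x^{-\gamma})$ for $x>0$, and to zero otherwise, is Gevrey of order $s$. Put

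$$g_\nu(x)=\chi(x-r_\nu/2)\,\chi(r_\nu-x)\,(x-3r_\nu/5)(x-4r_\nu/5).\tag{11}$$

These functions satisfy (9) and obey Gevrey estimates independent of $\nu$. Their supports have length $r_\nu/2$, so each fixed derivative is $O(r_\nu)$. Hence $g$ is Gevrey of order $s$ and flat at the origin. At the ends of $I_\nu$,

$$|g_\nu'|\ge\frac{r_\nu}{5}\,\chi(r_\nu/10)^2=\frac{r_\nu}{5}\exp(-c\,r_\nu^{-\gamma}/2)\ge\frac1{\Lambda(r_\nu)},$$

provided $r_1$ is small. This is (10). Q.E.D.

Remark 1: The exponent in (a) cannot be improved by assuming that $C$ is connected, or nearly convex in a metric sense. In polar coordinates $(r,\vartheta)$ on the plane, let

$$g=r^a\sin(\vartheta-\delta\log r),\qquad a>k,\quad\delta>0.$$

This function is of class $C^k$ and satisfies (M) with $\Lambda(r)=r^{1-a}$. The set $C$ is the image of a half-plane under a map with bi-Lipschitz constant at most $1+\delta$. Every ray from the origin meets $C$ at arbitrarily small positive distances, so $T=K_2=\mathbb R^2$ and $g$ is Lagrange regular at the origin. Along a path with nonzero initial direction, $\vartheta$ converges and the sine takes negative values. Thus $A=\{0\}$.

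Remark 2: For analytic constraints, and for the quasianalytic classes of [15], curve selection gives $T=A$ with no condition on multipliers. Every non-quasianalytic Denjoy–Carleman class with logarithmically convex weights contains a function $\chi$ that is zero for $x\le0$ and positive for $x>0$. Formula (11) then shows that some condition is needed. The exact growth rate for such classes has been determined here only in the Gevrey case.

## 5. Error Bounds in Place of Convexity

Corollary 2 weakens the linear error bound by letting its constant grow. One may instead lower its exponent. Here the threshold is the same for all classes from $C^{1,1}$ to $C^\infty$. The role of the exponent $1/2$ for the existence of multipliers is known (see Yang and Meng [17]). Theorem 3 adds the paths, by the classical insertion of midpoints, and Theorem 4 shows that the borderline case fails.

**Theorem 3.** *Suppose that near $\bar x$ the function $g$ is of class $C^{1,1}$ and $\operatorname{dist}(x,C)\le\omega(V(x))$, where $\omega$ is nondecreasing and $\omega(v)=o(\sqrt v)$ as $v\to0$. Then $A=K_2$.*

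Proof: Take $\bar x=0$. If $p,q\in C$ are near $0$ and $|p-q|=\delta$, their midpoint has violation $O(\delta^2)$. It is therefore within $\epsilon(\delta)\delta$ of a point of $C$, where $\epsilon$ is nondecreasing and tends to zero with $\delta$.

Suppose $\epsilon(\delta)\le1/4$. Insert that point between $p$ and $q$, and repeat on each half. At stage $i$, consecutive points are at most $(3/4)^i\delta$ apart, and the next polygonal path differs from the current one by at most $\epsilon(\delta)(3/4)^i\delta$. The paths converge uniformly to a path in $C$ that stays within $4\epsilon(\delta)\delta$ of the linearly parametrized segment from $p$ to $q$.

If $\xi\in K_2$, then $V(\theta\xi)=O(\theta^2)$, so there are points $p_i=2^{-i}\xi+o(2^{-i})$ in $C$. For large $i$, join $p_{i+1}$ to $p_i$ as above over the interval $2^{-i-1}\le\theta\le2^{-i}$. The resulting path satisfies $\psi(\theta)=\theta\xi+o(\theta)$. Q.E.D.

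**Theorem 4.** *There is a $C^\infty$ function $g:\mathbb R^3\to\mathbb R^7$, Lagrange regular at every point of $C$, such that $0\in C$ and $\operatorname{dist}(\cdot,C)\le c\sqrt V$ near $0$, while at the origin $K_2$ is a line and $A=\{0\}$.*

Proof: Denote the three variables by $x,w,z$. Let

$$h(x)=e^{-1/x^2},\qquad q(x)=h(x)\sin(1/x),\qquad h(0)=q(0)=0.$$

Counting each equation as two inequalities, take the constraints

$$w\ge0,\qquad z^2=(w+h)^2,\qquad zw=q,\qquad 3x^2-w\pm z\ge0.\tag{12}$$

Let $W(x)$ be the nonnegative root of $W(W+h)=|q|$, so that $W\le\sqrt{|q|}$. The solutions of the first three conditions are the points

$$\big(x,\ W,\ \sigma(W+h)\big),\qquad\sigma=\pm1,\quad\sigma q(x)\ge0.\tag{13}$$

For $x\ne0$ they satisfy $w+|z|\le3\sqrt h<3x^2$. Hence (13) describes $C$, and the last two constraints are effective only at the origin.

At the origin the nonzero gradients are $(0,1,0)$ and $(0,-1,\pm1)$. They positively span the $(w,z)$-plane, so $K_2$ is the $x$-axis. Both directions of this axis are tangent by (13). Any function maximized at the origin thus has zero $x$-derivative, and has a multiplier.

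At any other point of $C$ we have $z\ne0$. The Jacobian of the two equations with respect to $(w,z)$ is $-2w(w+h)-2z^2\ne0$. If also $w=0$, then $q=0$ and $q'\ne0$, and the gradients of the two equations and of $w$ have determinant $\pm2zq'\neq0$. The classical multiplier rule therefore applies, and $g$ is Lagrange regular everywhere.

Along any part of a path in $C$ on which $x\neq0$, the sign of $z$ is constant. By (13), $q(x)$ cannot change sign there. Since $q$ changes sign arbitrarily near $0$ on both sides, every path in $C$ starting at the origin is constant. Thus $A=\{0\}$.

It remains to prove the error bound. Let $(x,w,z)$ be near the origin, with violation $v$. Replacing $w$ by $\max(w,0)$ moves the point by at most $v$ and leaves both equations satisfied up to $O(v)$. Choose $\sigma=\pm1$ with $z=\sigma|z|$, and put $z_1=\sigma(w+h)$. Then

$$|z-z_1|\,(|z|+w+h)=O(v).$$

It follows that $|z-z_1|=O(\sqrt v)$ and $w|z-z_1|=O(v)$. The second equation now gives

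$$w(w+h)-\sigma q=O(v).\tag{14}$$

If $\sigma q\ge0$, then (14) reads $(w-W)(w+W+h)=O(v)$. Hence $|w-W|=O(\sqrt v)$, and our point is within $O(\sqrt v)$ of the point (13).

If $\sigma q<0$, then $x\ne0$, and (14) gives $w^2+|q|=O(v)$. Our point is therefore within $O(\sqrt v)$ of $p=(x,0,\sigma h)$. There are two ways to pass from $p$ to $C$. The point $(x,W,-\sigma(W+h))\in C$ is within $2h+2\sqrt{|q|}$ of $p$. Alternatively, let $1/x_0$ be a multiple of $\pi$ nearest to $1/x$. For small $x$,

$$|x-x_0|\le\frac\pi2\,|xx_0|\,|\sin(1/x)|\le|q|/h.$$

Since $|h'|\le1$ near $0$, the point $(x_0,0,\sigma h(x_0))\in C$ is within $2|q|/h$ of $p$. Finally, $\min(h,|q|/h)\le\sqrt{|q|}$, so that

$$\operatorname{dist}(p,C)\le4\sqrt{|q|}=O(\sqrt v).$$

Q.E.D.
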